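\documentclass[12pt]{article}

\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Lag}{\mathcal L}
\newcommand{\Leps}{\mathcal L_{\epsilon(t)}}
\newcommand{\E}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A short proof of strong convergence for a slowly damped primal-dual
dynamical system with Tikhonov regularization and implicit Hessian damping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ma, Li and Xiao recently obtained convergence rates, and strong convergence to
the minimum-norm saddle point, for a mixed-order primal-dual dynamical system
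with general time scaling, Tikhonov regularization and implicit Hessian damping.
This paper gives a short, self-contained proof of their theorem, including all
of its rates. We write the dual equation in terms of the extrapolated primal
point and read off from it a Lyapunov functional for which the Hessian cross
terms cancel exactly. The resulting differential inequality has one forcing
term, and one comparison argument covers both regimes of the theorem. One of
the original hypotheses turns out to be unnecessary.
\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{problem}
\min_{x\in\X} f(x)\quad\text{s.t.}\quad Ax=b,
\end{equation}
in which $\X,\Y$ are real Hilbert spaces, $f:\X\to\mathbb R$ is convex and of
class $C^1$, $A:\X\to\Y$ is bounded and linear, and $b\in\Y$. Its primal-dual
solutions are the saddle points of
\[
\Lag(x,\lambda)=f(x)+\ip{\lambda}{Ax-b}.
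\]
They form a closed convex set $\Omega$, which we suppose nonempty. We write
$y^*=(x^*,\lambda^*)$ for the point of $\Omega$ of least norm.

\subsection{Related works}

For unconstrained problems, Attouch et al.\ \cite{ABCR} proved strong
convergence of Tikhonov-regularized inertial dynamics with an energy centered at
the moving regularized minimizer. Alecsa et al.\ \cite{ALP} studied implicit
Hessian damping, in which the gradient is taken at an extrapolated point. They
chose the coefficients of their energy so that the product of the gradient and
the velocity drops out of its derivative; see also \cite{AFK}.

For \eqref{problem}, He et al.\ \cite{HHF} coupled a second-order primal
equation to a first-order dual equation, with an extrapolation that makes the
coupling terms cancel. Battahi et al.\ \cite{BCR} regularized both variables,
and Zhu et al.\ \cite{ZHF} extended this to slowly vanishing damping. The
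mixed-order systems of \cite{LX,LXHZ} include implicit Hessian damping, but they
regularize only the primal variable and are studied in finite dimensions with
$\nabla f$ Lipschitz.

Our subject is the system of Ma, Li and Xiao \cite{MLX}. With the time argument
suppressed and $z:=x+\Gamma\dot x$, it reads
\begin{equation}\label{DS}
\left\{
\begin{aligned}
&\ddot x+\frac{\alpha}{t^q}\dot x+\beta\nabla_x\Leps(z,\lambda)=0,\\
&\dot\lambda=-t^{2q}\beta A\Bigl[\beta\Gamma\nabla_x\Leps(z,\lambda)
 +\Bigl(\frac{rq}{t^{q+1}}+\frac{\alpha-1}{t^q}\Gamma\Bigr)\dot x\Bigr]\\
&\qquad+t^q\beta\nabla_\lambda\Leps(x+t^q\dot x,\lambda),
\end{aligned}
\right.
\end{equation}
for $t\ge t_0>0$, where
\[
\Gamma(t)=r_0+\frac r{t^q},\qquad
\Leps(x,\lambda)=\Lag(x,\lambda)
+\frac{\epsilon(t)}{2\beta(t)}\bigl(\|x\|^2-\|\lambda\|^2\bigr).
\]
We keep the standing assumptions of \cite{MLX}. These are $\alpha>1$, $0<q<1$
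and $r_0\ge0$, with $r\ge0$ if $r_0=0$. The functions $\beta,\epsilon$ are
positive and $C^1$, $\beta$ is nondecreasing and tends to $+\infty$, and
$\epsilon$ is nonincreasing and tends to $0$. A solution is a pair
$x\in C^2$, $\lambda\in C^1$ satisfying \eqref{DS} on $[t_0,+\infty)$.

The main result of \cite{MLX}, their Theorem 3.2, gives convergence rates and
strong convergence to $y^*$ in two regimes of the coefficients. The only proof
we know is the original one, which develops the method of \cite{ZHF}. It uses
seven Young inequalities with separately tuned weights, distinguishes $r_0=0$
from $r_0>0$ in the resulting coefficient estimates, and integrates once for
each regime.

\subsection{Main Contributions}

We prove that theorem in full as Theorem \ref{main} below. Three observations
shorten the argument.

(a) The dual equation in \eqref{DS} is exactly
\[
\dot\lambda=t^q\beta\,\nabla_\lambda\Leps(z+t^q\dot z,\lambda).
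\]
Thus it is the usual dual equation of \cite{HHF,ZHF}, written for $z$ in place
of $x$.

(b) Expanding $z+t^q\dot z$ produces a scalar coefficient $c(t)$, which we use as
the weight of the kinetic energy. The Hessian cross terms and the primal-dual
coupling then cancel in a single identity. No gradient has to be estimated, no
weights have to be tuned, and there are no cases in $r_0$ and $r$.

(c) Every error caused by the motion of the regularized saddle point is bounded
above linearly in the distance to that point. One elementary inequality absorbs
them all and leaves one forcing term, where \cite{MLX} has two competing ones.
Both regimes then follow from the same comparison, and the hypothesis in the
first regime that compares the two terms can be dropped.

The general form of our energy comes from \cite{ABCR,ZHF,MLX}, and (b) adapts to
\eqref{DS} the cancellation idea of \cite{ALP}. Lemma \ref{path} is classical.
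The last step, from the energy to the residuals, follows \cite{MLX}. We include
proofs of all of these and quote only textbook facts.

\subsection{Organization}

Section \ref{sec:prelim} treats the regularized saddle points and rewrites the
system. Section \ref{sec:ana} proves the Lyapunov inequality and then the
convergence theorem. Section \ref{sec:conc} concludes.

\section{Preliminary results}\label{sec:prelim}

Put
\[
\delta=\frac{\epsilon}{\beta},\qquad \kappa=-\frac{\dot\delta}{\delta}.
\]
The function $\delta$ is positive, nonincreasing and tends to $0$, so
$\kappa\ge0$.

We use the following standard facts about a Hilbert space. A continuous,
everywhere defined monotone operator $M$ is maximally monotone. Hence
$M+a\,\mathrm{Id}$ is bijective for every $a>0$, and $y_n\rightharpoonup y$
together with $M(y_n)\to0$ implies $M(y)=0$ \cite[Chapters 20--21]{BC}. A
locally Lipschitz curve is differentiable almost everywhere
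\cite[Appendix]{Brezis}.

\begin{lemma}\label{path}
The function $\Leps$ has a unique saddle point $y_t=(x_t,\lambda_t)$, given by
\begin{equation}\label{kkt}
\nabla f(x_t)+A^*\lambda_t+\delta x_t=0,\qquad Ax_t-b=\delta\lambda_t.
\end{equation}
Moreover,
\begin{enumerate}
\item[(i)] $\|y_t\|\le\|y^*\|$, and $y_t\to y^*$ strongly as $t\to+\infty$;
\item[(ii)] $t\mapsto y_t$ is locally Lipschitz, and
$\|\dot y_t\|\le\kappa(t)\|y^*\|$ for a.e.\ $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
The operator $M(x,\lambda)=(\nabla f(x)+A^*\lambda,\,b-Ax)$ is continuous and
monotone, with zero set $\Omega$. The saddle-point conditions \eqref{kkt} read
$M(y_t)=-\delta(t)y_t$, so they have a unique solution.

(i) Monotonicity at $y_t$ and $y^*$ gives $\ip{y_t}{y_t-y^*}\le0$. Therefore
$\|y_t\|\le\|y^*\|$ and $\|y_t-y^*\|^2\le\ip{y^*}{y^*-y_t}$. Since
$M(y_t)\to0$, every weak cluster point of $y_t$ lies in $\Omega$ and has norm at
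most $\|y^*\|$, so it equals $y^*$. Thus $y_t\rightharpoonup y^*$, and the last
inequality makes the convergence strong.

(ii) Monotonicity at $y_s$ and $y_t$ gives
$\delta(s)\|y_s-y_t\|^2\le(\delta(t)-\delta(s))\ip{y_t}{y_s-y_t}$. Hence
$\|y_s-y_t\|\le\|y^*\|\,|\delta(s)-\delta(t)|/\delta(s)$, which proves both
claims.
\end{proof}

Fix a solution $(x,\lambda)$ of \eqref{DS}. Its errors, scaled velocity and
scaled gradient are
\[
u=x-x_t,\quad \xi=z-x_t,\quad \mu=\lambda-\lambda_t,\quad
v=t^q\dot x,\quad g=t^q\beta\,\nabla_x\Leps(z,\lambda).
\]
Define also
\[
c=1+\dot\Gamma-(\alpha-1)t^{-q}\Gamma .
\]
From $\Gamma=r_0+rt^{-q}$ we see that $\Gamma$ is bounded and eventually
nonnegative, that $c\to1$, and that $\dot c=O(1/t)$.

\begin{lemma}\label{rewrite}
Let $w=\xi+t^q\dot z$. Then
\begin{equation}\label{system}
\dot v=\Bigl(\frac qt-\frac{\alpha}{t^q}\Bigr)v-g,\qquad
w=u+cv-\Gamma g,\qquad
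\dot\lambda=t^q\beta Aw-t^q\epsilon\mu .
\end{equation}
\end{lemma}

\begin{proof}
The primal equation says $t^q\ddot x=-\alpha t^{-q}v-g$. This gives the first
formula, and also $t^q\dot z=(1+\dot\Gamma-\alpha t^{-q}\Gamma)v-\Gamma g$.
Adding $\xi=u+t^{-q}\Gamma v$ gives the second. By $\dot\Gamma=-rqt^{-q-1}$ and
\eqref{kkt}, the dual equation is
\[
\dot\lambda=-t^q\beta A\bigl[\Gamma g+(1-c)v\bigr]
+t^q\beta\bigl[A(u+v)-\delta\mu\bigr],
\]
which is the third formula.
\end{proof}

\section{Convergence Analysis}\label{sec:ana}

Let $F_t=\Leps(\cdot,\lambda_t)$. This function is $\delta(t)$-strongly convex
and is minimized at $x_t$. Set
\[
G(t)=F_t(z(t))-F_t(x_t)\ge0,\qquad B(t)=t^{2q}\beta(t).
\]
Our Lyapunov functional is
\begin{equation}\label{energy}
\E=BG+Q,\qquad
Q=\frac\alpha2\|u\|^2+\ip uv+\frac c2\|v\|^2+\frac12\|\mu\|^2 .
\end{equation}
It is a $C^1$ function of $(t,x,\dot x,\lambda,y_t)$. By Lemma \ref{path} it is
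therefore locally Lipschitz in $t$, and the chain rule applies wherever
$\dot y_t$ exists. Below, $C$ denotes a positive constant independent of $t$,
which may change from line to line.

We compare $Q$ with $N:=\alpha\|\xi\|^2+\|v\|^2+\|\mu\|^2$. Since
$u=\xi-t^{-q}\Gamma v$ and $c\to1$, we have $\|u\|^2\le CN$ and
$Q=\frac12N+\ip{\xi}{v}+o(1)N$. Also $|\ip{\xi}{v}|\le N/(2\sqrt\alpha)$ with
$\alpha>1$. Hence
\begin{equation}\label{equiv}
N/C\le Q\le N\qquad\text{for all large }t.
\end{equation}

\begin{theorem}\label{lyap}
Suppose that $q<m<1$ and that
\begin{equation}\tag{$H_0$}\label{H0}
\frac{t^{q-1}\beta(t)}{\epsilon(t)}\to0,\qquad
\epsilon(t)>\frac{\alpha}{t^{q+m}}\ \text{ for large }t,\qquad
\limsup_{t\to+\infty}\,t^q\frac{\dot\beta(t)}{\beta(t)}<1 .
\end{equation}
Then, for every $W\in(0,\frac12)$ and almost every sufficiently large $t$,
\begin{equation}\label{diffineq}
\dot\E+\frac{W}{t^m}\E\le C\,tB\kappa^2 .
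\end{equation}
\end{theorem}

\begin{proof}
Differentiate $Q$ and insert the formula for $\dot v$:
\begin{align*}
\dot Q&=\ip{\alpha u+v}{t^{-q}v-\dot x_t}+\ip{u+cv}{\dot v}
 +\frac{\dot c}2\|v\|^2+\ip{\mu}{\dot\lambda-\dot\lambda_t}\\
&\le-\frac{\alpha c-1}{t^q}\|v\|^2-\ip{u+cv}{g}+\ip{\mu}{\dot\lambda}
 +C\Bigl(\frac Nt+\kappa\sqrt N\Bigr).
\end{align*}
Here $CN/t$ bounds the terms containing $q/t$ or $\dot c$, and
$C\kappa\sqrt N$ bounds those containing $\dot x_t$ or $\dot\lambda_t$, by Lemma
\ref{path}(ii). Since $u+cv=w+\Gamma g$ and $g=t^q\beta(\nabla F_t(z)+A^*\mu)$,
the formula for $\dot\lambda$ in \eqref{system} gives the key identity
\begin{equation}\label{key}
-\ip{u+cv}{g}+\ip{\mu}{\dot\lambda}
=-\Gamma\|g\|^2-t^q\epsilon\|\mu\|^2
 -t^q\beta\ip{\nabla F_t(z)}{\xi+t^q\dot z}.
\end{equation}

Next, $G=f(z)-f(x_t)+\ip{\lambda_t}{A\xi}+\frac\delta2(\|z\|^2-\|x_t\|^2)$. In
its derivative the coefficient of $\dot x_t$ is $-\nabla F_t(x_t)=0$. Therefore
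\begin{equation}\label{dG}
\begin{aligned}
\dot G&=\ip{\nabla F_t(z)}{\dot z}+\ip{\dot\lambda_t}{A\xi}
 +\dot\delta\ip{x_t}{\xi}+\frac{\dot\delta}2\|\xi\|^2\\
&\le\ip{\nabla F_t(z)}{\dot z}+C\kappa\|\xi\|,
\end{aligned}
\end{equation}
by Lemma \ref{path} and $-\delta(t_0)\kappa\le\dot\delta\le0$.

In $\dot\E=\dot BG+B\dot G+\dot Q$, the terms containing $\dot z$ in \eqref{key}
and \eqref{dG} cancel. Strong convexity gives
$\ip{\nabla F_t(z)}{\xi}\ge G+\frac\delta2\|\xi\|^2$. For the errors we use
$\kappa a\le t\kappa^2+a^2/t$, with $a=\sqrt N$ and $a=\|\xi\|$. As $\Gamma\ge0$
and $B\ge1$ for large $t$, we obtain
\begin{equation}\label{collect}
\begin{aligned}
\dot\E\le{}&-\Bigl(\frac1{t^q}-\frac{\dot B}{B}\Bigr)BG
 -\frac{\alpha c-1}{t^q}\|v\|^2-t^q\epsilon\|\mu\|^2\\
&-\Bigl(\frac{t^q\epsilon}2-\frac{CB}t\Bigr)\|\xi\|^2
 +\frac{CN}t+C\,tB\kappa^2 .
\end{aligned}
\end{equation}

It remains to apply \eqref{H0}. We have $\dot B/B=2q/t+\dot\beta/\beta$ and
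$\alpha c-1\to\alpha-1>0$. By the third condition and $m>q$, both
$t^{-q}-\dot B/B$ and $(\alpha c-1)t^{-q}$ eventually exceed $t^{-m}$. The
second condition says $t^q\epsilon>\alpha t^{-m}$, and the first says
$B/t=o(t^q\epsilon)$. Finally, $1/t=o(t^{-m})$. So \eqref{collect} yields
\[
\dot\E\le-t^{-m}\Bigl(BG+\bigl(\tfrac12-o(1)\bigr)N\Bigr)+C\,tB\kappa^2 .
\]
Since $\E\le BG+N$ by \eqref{equiv}, and $W<\frac12$, this proves
\eqref{diffineq}.
\end{proof}

\begin{remark}
The functional of \cite{MLX} is \eqref{energy} with $1$ in place of $c$ and
$\alpha-qt^{q-1}$ in place of $\alpha$. With the weight $1$, the term
$(c-1)\ip vg$ survives in \eqref{key}. Absorbing it into $-\Gamma\|g\|^2$
requires a look at the size of $\Gamma$, whereas we need only its sign. Theorem
\ref{lyap} replaces the auxiliary inequality \cite[Theorem 3.1]{MLX} for that
functional, which we neither use nor reprove.
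\end{remark}

We now prove the theorem of Ma, Li and Xiao.

\begin{theorem}\label{main}
Let $(x,\lambda)$ be a solution of \eqref{DS} and $z=x+\Gamma\dot x$. Assume
\eqref{H0} with $q<m<1$, let $\delta=\epsilon/\beta$ be of class $C^2$, and let
$0<\rho<\frac12$. Suppose that one of the following holds for all large $t$, and
define $h$ accordingly:
\begin{enumerate}
\item[(i)] $(\kappa^2)'\ge-\rho t^{-m}\kappa^2$; in this case $h=t\kappa^2$.
\item[(ii)] $(-\delta)''\ge-\rho t^{-m}(-\delta)'$ and
$\frac12|\dot\delta|\ge t\kappa^2$; in this case $h=-\dot\delta$.
\end{enumerate}
Put $R=t^{2q+m}\beta h$. Then, as $t\to+\infty$,
\begin{align}
\|x(t)-x_t\|^2+\|\lambda(t)-\lambda_t\|^2&=O(R),\label{r1}\\
\|\dot x(t)\|^2&=O(t^m\beta h),\label{r2}\\
\Leps(z(t),\lambda_t)-\Leps(x_t,\lambda_t)&=O(t^mh),\label{r3}\\
\|Ax(t)-b\|+\|Az(t)-b\|&=O\bigl(\delta+\sqrt R\bigr),\label{r4}\\
|f(z(t))-f(x^*)|&=O\bigl(\delta+\sqrt R+t^mh\bigr).\label{r5}
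\end{align}
The gap $\Lag(z(t),\lambda^*)-\Lag(x^*,\lambda^*)$ also obeys the bound in
\eqref{r5}. If $R(t)\to0$, then
\[
\lim_{t\to+\infty}\|(x(t),\lambda(t))-(x^*,\lambda^*)\|=0 .
\]
\end{theorem}

\begin{proof}
In either case, $h\ge t\kappa^2$ and $\dot h\ge-\rho t^{-m}h$ for large $t$.
Since $R=t^mBh$ and $t^mB$ is nondecreasing, it follows that
\[
tB\kappa^2\le t^{-m}R,\qquad \dot R\ge-\rho t^{-m}R .
\]
Fix $W\in(\rho,\frac12)$, and take $T$ beyond which these inequalities,
\eqref{equiv} and \eqref{diffineq} hold. A positive function tending to $0$ is
not eventually constant, so we may also require $\dot\delta(T)\neq0$. Then
$R(T)>0$. Choose $K$ with $KR(T)\ge\E(T)$ and $K(W-\rho)\ge C$, where $C$ is the
constant in \eqref{diffineq}. For a.e.\ $t\ge T$,
\[
(\E-KR)'\le t^{-m}\bigl(-W\E+(C+K\rho)R\bigr)\le-Wt^{-m}(\E-KR).
\]
Thus $(\E-KR)\exp\bigl(Wt^{1-m}/(1-m)\bigr)$ is nonincreasing. It is nonpositive
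at $T$, so $\E\le KR$ on $[T,+\infty)$.

By \eqref{equiv}, each of $BG$, $\|u\|^2$, $\|\xi\|^2$, $\|v\|^2$ and
$\|\mu\|^2$ is now $O(R)$. This gives \eqref{r1}--\eqref{r3}. It also gives
\eqref{r4}, because $Ax-b=Au+\delta\lambda_t$ and $Az-b=A\xi+\delta\lambda_t$.
The inequalities $\Lag(z,\lambda^*)\ge\Lag(x^*,\lambda^*)$ and
$F_t(z)\le G+F_t(x^*)$, with $Ax^*=b$ and Lemma \ref{path}(i), imply
\[
-\|y^*\|\,\|Az-b\|\le f(z)-f(x^*)
\le G+\|y^*\|\,\|Az-b\|+\frac\delta2\|y^*\|^2 .
\]
This proves \eqref{r5}. The gap equals $f(z)-f(x^*)+\ip{\lambda^*}{Az-b}$, so it
has the same bound. Finally, if $R\to0$, then \eqref{r1} and $y_t\to y^*$ give
strong convergence.
\end{proof}

\begin{remark}
Theorem \ref{main} contains \cite[Theorem 3.2]{MLX}. The constants
$\rho_1,\rho_2$ there satisfy $\rho_i<W<\frac{\alpha}{2(\alpha+1)}<\frac12$, so
each is an admissible $\rho$. In cases (i) and (ii) respectively,
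\[
R=t^{2q+m+1}\beta\,\Bigl[\Bigl(\frac\epsilon\beta\Bigr)'\Bigr]^2
\Bigl(\frac\beta\epsilon\Bigr)^2
\qquad\text{and}\qquad
R=t^{2q+m}\beta\,\Bigl(-\frac\epsilon\beta\Bigr)' .
\]
The limit hypothesis of each case in \cite{MLX} is therefore $R\to0$, and
\eqref{r1}--\eqref{r5} give the six estimates listed there. Case (i) of
\cite{MLX} also assumes $t\kappa^2\ge\frac12|\dot\delta|$, in order to control a
second forcing term $B|\dot\delta|$. That term does not arise here, because
\eqref{dG} expands $\|z\|^2-\|x_t\|^2$ around $x_t$ instead of discarding
$\|z\|^2$.
\end{remark}

\section{Conclusion}\label{sec:conc}

The rates and the strong convergence found in \cite{MLX} follow from the
identity \eqref{key}, strong convexity, and one scalar comparison. The
correction terms in the dual equation of \eqref{DS} only express the
extrapolation $z+t^q\dot z$. Once the kinetic energy is weighted accordingly,
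the implicit Hessian damping appears as the dissipative term $-\Gamma\|g\|^2$
and needs no estimate of its own.

\end{document}
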